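# Tight Bounds for Wireless Capacity Maximization with Randomized or Instance-Dependent Distance-Based Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SINR capacity maximization problem, we are given $n$ links in a metric space. The task is to select as many of them as possible, together with transmission powers under which they succeed simultaneously. The simplest approach makes the power a function of the link length. A function fixed in advance can lose a factor of $\Omega(n)$. The best guarantee known is $O(\log\log\Delta)$, where $\Delta$ is the ratio of the largest to the smallest length.

We determine the loss when the function may be random or may depend on the instance. In every metric space, a power law with a random exponent, whose distribution depends only on $\Delta$, loses $O(\log\log\log\Delta)$ in expectation. A random monotone function computed from the list of lengths loses $O(\log\log n)$. Without monotonicity, each of these bounds $\lambda$ improves to $\lambda/\log\lambda$. All four bounds are tight on the line, even for functions chosen with full knowledge of the instance. If only $n$ is known, the best randomized rule loses $\Theta(\sqrt n)$.

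The results concern unweighted links, a constant path-loss exponent and SINR threshold, and unlimited powers, which may be scaled by a common factor to overcome noise.

## 1 Introduction

How many transmissions can share a wireless channel depends heavily on their powers. The easiest way to choose these is to let each sender apply a common function $f$ to the distance to its receiver. Uniform, linear and square-root powers are all of this kind.

Such rules are considered to be well understood. For every function $f$, there is an instance on which it serves only an $O(1/n)$ fraction of the optimal number of links [2]. In terms of the length ratio $\Delta$, square-root powers lose $\Theta(\log\log\Delta)$, and this is regarded as the price of distance-based power [3, 4]. Kesselheim [10] therefore abandoned these rules in his constant-factor approximation. He selects the links first and then computes each power recursively from the positions and powers of all longer selected links.

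However, the lower bounds fix the function first and build the instance afterwards, whereas the recursion is allowed to see the instance. The comparison thus mixes two restrictions. *Is there a single instance that is bad for all functions of the distance? How much of the recursion's advantage remains if $f$ may be tuned to the instance, or simply drawn at random?*

We answer these questions up to constant factors. Such instances exist, but the loss on them is exponentially smaller in terms of $\Delta$ and doubly exponentially smaller in terms of $n$.

### 1.1 Formal Description of the Problem

A request set $\mathcal R$ consists of $n$ links $i=(s_i,r_i)$ of length $l_i=d(s_i,r_i)>0$ in a metric space. A set $\mathcal L\subseteq\mathcal R$ satisfies the SINR constraint under powers $p_i>0$ if
$$\frac{p_i}{l_i^\alpha}\ \ge\ \beta\Big(\sum_{j\in\mathcal L\setminus\{i\}}\frac{p_j}{d(s_j,r_i)^\alpha}+N\Big)\qquad\text{for all } i\in\mathcal L .$$
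Here $\alpha,\beta>0$ are constants and $N\ge0$ is the noise. A set is *admissible* if such powers exist, and $\mathrm{OPT}$ is the largest size of an admissible subset of $\mathcal R$.

As in [10], powers are unlimited and may be scaled by a common factor. We call a set *$p$-feasible* if it satisfies the constraint under some multiple of $p$. With the *affectance*
$$a_p(j,i)=\frac{p_j}{p_i}\Big(\frac{l_i}{d(s_j,r_i)}\Big)^\alpha,$$
it is necessary for $p$-feasibility that $\sum_{j\ne i}a_p(j,i)\le1/\beta$ for all $i$. It is sufficient that these sums are at most $1/(2\beta)$.

For a positive function $f$, let $\mathrm{OPT}_f$ be the largest size of a subset that is feasible under $p_i=f(l_i)$. Only the values of $f$ at the occurring lengths matter. We call $f$ *monotone* if $f(l)$ is non-decreasing and $f(l)/l^\alpha$ is non-increasing. The *loss* of a possibly random $f$ on an instance is $\mathrm{OPT}/\mathbf E[\mathrm{OPT}_f]$. The instance does not depend on the outcome of the random choice.

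Logarithms are to base 2, and arguments of iterated logarithms are assumed to be large enough. Hidden constants depend only on $\alpha$ and $\beta$.

### 1.2 Our Results

The following table gives the worst-case loss of the best randomized rule. The upper bounds hold in every metric space and the lower bounds hold on the line.

| The distribution of $f$ may depend on | Functions allowed | Loss |
|---|---|---|
| $n$ | all | $\Theta(\sqrt n)$ |
| $\Delta$ | monotone | $\Theta(\log\log\log\Delta)$ |
| $\Delta$ | all | $\Theta(\log\log\log\Delta/\log\log\log\log\Delta)$ |
| the list of lengths | monotone | $\Theta(\log\log n)$ |
| the list of lengths | all | $\Theta(\log\log n/\log\log\log n)$ |

In the last four rows, the lower bound is given by one instance that is bad for every allowed function. So knowing the positions of the nodes does not help in choosing $f$.

The second row is attained by ordinary power laws $f(l)=l^{\tau\alpha}$. Even the best of five exponents, which depend only on $\Delta$, loses just $O(\sqrt{\log\log\Delta})$.

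For any given monotone assignment in any metric, Halldórsson and Mitra [5] approximate the largest feasible set within a constant factor in polynomial time. Hence the monotone rows are also algorithmic. None of this improves on the constant factor for unrestricted powers, and the lower bounds show that no distance-based rule can match it.

### 1.3 Related Work

Moscibroda and Wattenhofer [12] showed that uniform and linear powers fail on exponentially spaced instances. Fanghänel et al. [2] proved the $\Omega(n)$ bound for every fixed function, and bounds of $\Omega(\log\log\Delta)$ appear in [2, 3].

The closest earlier result is by Halldórsson, Holzer, Mitra and Wattenhofer [4]. Improving on [3, 5], they show that each fixed exponent $0<\tau<1$ loses $O(\log\log\Delta)$ in every metric. Halldórsson and Tonoyan [6] extend this bound to scheduling and weighted capacity in fading metrics. We know of no earlier worst-case bound that gains from choosing among several functions.

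Tuning the exponent [9] and randomizing powers [13] have been studied for randomly placed networks. Powers that depend on the rank of a link's length class were used for connectivity in [12], and our truncated scale is a variant of that idea.

Kesselheim extended his constant factor to all metrics in [11]. Proposition 2 below is close to the structural lemma of that paper, and Observation 1 is a form of signal strengthening [7]. We include short proofs of both. The building blocks of our lower bounds are nested instances of the kind used in [2, 12].

## 2 Admissible Sets in General Metrics

We first show that a constant fraction of an optimal solution can be arranged in a forest. Its leaves can be served by square-root powers, and the remaining difficulty lies in its long paths. Throughout, ties in length are broken in a fixed way.

**Observation 1.** *Let $0<\delta<1$ and $C\ge1$. Suppose the unordered pairs of a finite set $F$ carry weights $v(i,j)\ge0$ with $\sum_{\{i,j\}}\min\{1,v(i,j)\}\le C|F|$. Then there is $F'\subseteq F$ with $|F'|\ge\delta|F|/(8C)$ and $\sum_{j\in F'\setminus\{i\}}v(i,j)\le\delta$ for all $i\in F'$.*

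*Proof.* Keep each element independently with probability $q=\delta/(4C)$. Then delete the elements whose truncated weights to the kept ones add up to more than $\delta$. By Markov's inequality, at most $2q^2C|F|/\delta=q|F|/2$ elements are deleted in expectation. As $\delta<1$, no remaining weight is truncated. ∎

Put $w_p(i,j)=\min\{1,a_p(i,j)+a_p(j,i)\}$. By the observation, a link set $F$ has a $p$-feasible subset of size $\Omega(|F|)$ whenever
$$\sum_{i\in F\text{ longer than }j}w_p(i,j)=O(1)\qquad\text{for all }j\in F.\tag{1}$$

Let $d(i,j)$ be the smallest distance between an endpoint of $i$ and an endpoint of $j$. The quantity
$$m(i,j)=\sqrt{a_p(i,j)\,a_p(j,i)}=\Big(\frac{l_il_j}{d(s_i,r_j)\,d(s_j,r_i)}\Big)^{\alpha/2}$$
does not depend on $p$.

**Proposition 2.** *There is a set $S\subseteq\mathcal R$ of size $\Omega(\mathrm{OPT})$ with the following properties.*

- *(a) $\sum_{j\in S\setminus\{i\}}m(i,j)\le102^{-\alpha}$ for all $i\in S$.*
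- *(b) $d(i,j)\ge100\min\{l_i,l_j\}$ for all distinct $i,j\in S$.*
- *(c) If the lengths in $S'\subseteq S$ differ by a factor of at most 2, then $\sum_{k\in S'}\min\{1,(l_k/d(s_k,z))^\alpha\}\le2$ for every point $z$.*

*Proof.* Let $\mathcal L$ be an optimal solution with powers $p$. The geometric mean is at most the arithmetic mean, so $\sum_{\{i,j\}\subseteq\mathcal L}m(i,j)\le|\mathcal L|/(2\beta)$. Observation 1 yields (a).

Let $l_j\le l_i$. One of the distances $d(s_i,r_j)$ and $d(s_j,r_i)$ is at most $d(i,j)+l_j$, and the other is at most $d(i,j)+2l_i$. Hence
$$m(i,j)\ge\Big(\frac{l_j}{d(i,j)+2l_j}\Big)^\alpha.\tag{2}$$
Together with (a), this gives (b).

For (c), we compare with the link $k_0\in S'$ whose sender is closest to $z$, as in [4]. Every other $k\in S'$ has $d(k,k_0)\le2d(s_k,z)$. By (b) and (2), we get $(l_k/d(s_k,z))^\alpha\le6^\alpha m(k,k_0)$. Summing and using (a) gives the claim. ∎

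We build a forest on $S$ by inserting the links in order of increasing length. When $i$ is inserted, it becomes the parent of all current roots $k$ with $d(s_k,s_i)\le8l_i$. Let $T(i)$ be the subtree of $i$, including $i$ itself.

A link $i$ is *isolated* if no shorter $j\in S$ has $d(s_j,s_i)\le2l_i$. Let $I$ be the set of isolated links. A link $i$ is *regular* if it is not isolated and has exactly one child, which we denote by $i^-$. A *chain* is a maximal downward path of regular links.

**Proposition 3.** *The forest has the following properties.*

- *(a) All endpoints in $T(i)$ are within $9l_i$ of $s_i$. If $j\in S\setminus T(i)$ is shorter than $i$, then $d(s_j,s_i)>7l_i$.*
- *(b) If $i$ is regular, then $l_{i^-}\le l_i/45$. All endpoints in $T(i^-)$ are within $3l_i$ of $s_i$ and at least $l_{i^-}$ away from both $s_i$ and $r_i$. Moreover, all of them are at least $l_i/4$ away from $r_i$, or all of them are at least $l_i/4$ away from $s_i$.*
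- *(c) At most $2|I|$ links are not regular, and there are at most $2|I|$ chains.*

*Proof.* (a) By Proposition 2(b), a child $k$ of $i$ has $l_k\le0.08\,l_i$. The first claim follows by induction, because $8+9\cdot0.08<9$.

For the second claim, let $k$ be the root of the tree containing $j$ just before $i$ is inserted. Then $d(s_k,s_i)>8l_i$, while $d(s_j,s_k)\le9l_k\le0.09\,d(s_k,s_i)$.

(b) Some shorter link has its sender within $2l_i$ of $s_i$, and by (a) this link belongs to $T(i^-)$. Thus $100l_{i^-}\le d(s_{i^-},s_i)\le2l_i+9l_{i^-}$, which gives $l_{i^-}\le l_i/45$.

The endpoints in $T(i^-)$ therefore form a set of diameter at most $18l_{i^-}\le0.4\,l_i$. This set lies within $3l_i$ of $s_i$, and it cannot come within $l_i/4$ of both $s_i$ and $r_i$. Its distance from each of them is at least $100l_{i^-}-9l_{i^-}$.

(c) Leaves are isolated by (a). So at most $|I|$ links have two or more children, and at most $2|I|$ are not regular. The child of the lowest link of a chain is not regular, and different chains give different such children. ∎

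We say that a regular link has *sender type* if the first alternative in (b) holds, and *receiver type* otherwise.

**Proposition 4.** *Under the powers $p_i=l_i^{\alpha/2}$, every $F\subseteq I$ has a feasible subset of size $\Omega(|F|)$.*

*Proof.* Let $i,j\in F$, where $j$ is the shorter link, and put $D=d(s_i,s_j)$. Then $l_i<D/2$ and $l_j\le D/100$. So $d(s_i,r_j)$ and $d(s_j,r_i)$ both lie in $[D/2,2D]$, and both affectances are at most $2^\alpha m(i,j)$. Now (1) follows from Proposition 2(a). ∎

## 3 The Power Assignments

Along a chain of sender type, powers have to increase with the length, but only slowly. Along a chain of receiver type, the received signal strengths have to decrease slowly. We therefore use small perturbations of uniform and of linear powers.

A *scale* is a function $\psi$ on the link lengths such that
$$\min\{1,\log(l/l')\}\le\psi(l)-\psi(l')\le\log(l/l')\qquad\text{for }l\ge l'.\tag{3}$$
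Its *range* is $\max\psi-\min\psi$. We write $\psi_i=\psi(l_i)$. Two scales will be used.

- The *logarithmic scale* $\psi(l)=\log l$ has range $\log\Delta$.
- The *truncated scale* increases by $\min\{1,\log(l/l')\}$ between consecutive lengths $l'<l$ of $\mathcal R$. Its range is at most $n$.

For a real function $\varphi$ of the length, define
$$f^{\mathrm s}_\varphi(l)=2^{\alpha\varphi(l)}\qquad\text{and}\qquad f^{\mathrm r}_\varphi(l)=l^\alpha\,2^{-\alpha\varphi(l)}.$$
We say that the first function *matches* links of sender type and the second matches links of receiver type. If $\varphi=\sigma\psi$ with $0\le\sigma\le1$, both are monotone.

### 3.1 A Sufficient Condition for Feasibility

All our upper bounds rest on the next theorem. Its first condition controls the interference between a link and its ancestors. The second keeps unrelated links at a distance.

**Theorem 5.** *Let $\psi$ be a scale, $A\ge1$ and $0\le\sigma\le1/4$. Let $\varphi=\sigma\psi+\xi$, where $0\le\xi\le A/4$, and write $\varphi_i=\varphi(l_i)$. Let $F$ be a set of regular links of one type such that:*

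- *(i) If $i\in F$ is a proper ancestor of $j\in F$, then $\varphi_i-\varphi_j\ge1/8$. Unless $j=i^-$, also $\varphi_i-\varphi_j\le(\psi_{i^-}-\psi_j)/2$.*
- *(ii) Each $i\in F$ has an ancestor $k(i)$ in its own chain with $\psi_{k(i)}-\psi_i\ge A$. No link serves as $k(i)$ for more than $A$ links $i$.*
- *(iii) $\sigma\ge1/(8A)$ or $|F|\le A$.*

*Then $F$ has a subset of size $\Omega(|F|)$ that is feasible under the matching function $f^{\mathrm s}_\varphi$ or $f^{\mathrm r}_\varphi$.*

*Proof.* We verify (1) for a fixed $j\in F$. For a longer link $i\in F$, put $y=\varphi_i-\varphi_j$. The two affectances between $i$ and $j$ are
$$\big(2^{-y}l_i/D'\big)^\alpha\qquad\text{and}\qquad\big(2^{y}l_j/D''\big)^\alpha.\tag{4}$$
Under $f^{\mathrm s}_\varphi$, we have $D'=d(s_j,r_i)$ and $D''=d(s_i,r_j)$. Under $f^{\mathrm r}_\varphi$, these two distances are exchanged.

*Ancestors of $j$.* The parent of $j$ contributes at most 1. For any other ancestor $i\in F$, Proposition 3(b) and the matching type give $D'\ge l_i/4$ and $D''\ge l_{i^-}$. By (3) and (i), we have $l_j/l_{i^-}\le2^{-2y}$. Hence $w_p(i,j)\le(4^\alpha+1)2^{-\alpha y}$. The $h$-th ancestor of $j$ in $F$ has $y\ge h/8$, so these terms add up to $O(1)$.

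*Other longer links.* Suppose $j\notin T(i)$, and let $k=k(i)$. The set $T(k)\setminus T(i)$ consists of links of the chain above $i$, which are longer than $j$. So $j\notin T(k)$, and Proposition 3 gives
$$D',D''\ \ge\ d(s_j,s_k)-4l_k\ \ge\ d(s_j,s_k)/3 .$$

Put $y_0=\sigma(\psi_i-\psi_j)$. Since $0\le y_0\le\frac12\log(l_i/l_j)$, both numerators in (4) are at most $2^{A/4}2^{-y_0}l_i$. Furthermore, by (3) and (ii),
$$2^{-y_0}l_i\le2^{-\sigma(\psi_k-\psi_j)}\,2^{-(1-\sigma)(\psi_k-\psi_i)}\,l_k\le2^{-3A/4}\,2^{-\sigma(\psi_k-\psi_j)}\,l_k .$$
Therefore
$$w_p(i,j)\le2\cdot3^\alpha\,2^{-\alpha A/2}\,2^{-\alpha\sigma(\psi_k-\psi_j)}\Big(\frac{l_k}{d(s_j,s_k)}\Big)^\alpha .$$
The last two factors are at most 1. So if $|F|\le A$, the total is $O(A\,2^{-\alpha A/2})=O(1)$.

Otherwise $\sigma\ge1/(8A)$, and we group the links $k$ by $u=\lfloor\psi_k-\psi_j\rfloor\ge0$. By (3), the lengths within a group differ by a factor of at most 2. Proposition 2(c) and (ii) then bound the total by
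$$O\Big(A\,2^{-\alpha A/2}\sum_{u\ge0}2^{-\alpha\sigma u}\Big)=O\big(A^2\,2^{-\alpha A/2}\big)=O(1).\qquad∎$$

## 4 Deriving the Approximation Factor

Fix a scale $\psi$ of range at most $Q$, where $Q\ge1$. Choose an integer $t\ge1$ and a real $\rho>1$ with $\rho^t\ge\log(4Q)$, and set
$$A_h=2^{\rho^h-1}\qquad(h=0,\dots,t).$$
Thus $A_0=1$ and $A_t>Q$. We draw $f$ by taking each of the following options with probability $1/3$.

1. Use $f(l)=l^{\alpha/2}$.
2. Set $h=0$.
3. Draw $h$ uniformly from $\{0,\dots,t-1\}$.

In the last two cases, we put $\varphi=\psi/(8A_h)$ and use $f^{\mathrm s}_\varphi$ or $f^{\mathrm r}_\varphi$ with equal probability. This is a distribution on $2t+1$ monotone functions.

**Theorem 6.** *In every metric space, this distribution has loss $O(t\rho)$.*

The idea is to look at the steps in $\psi$ between consecutive links of a chain. One of our functions serves a link unless its step is far larger than the next one. This can happen only a few times before the steps stop shrinking.

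*Proof.* For a regular link $i$, let $g_i=\psi_i-\psi_{i^-}$ and $u_i=\log(2g_i)$. By Proposition 3(b) and (3), we have $1\le g_i\le Q$, so $1\le u_i<\rho^t$. The *level* of $i$ is the integer $h$ with $\rho^h\le u_i<\rho^{h+1}$. Equivalently, $A_h\le g_i<A_{h+1}$.

Call $i$ *inner* if it has a parent $i^+$ and the links $i^+$, $i$ and $i^-$ are all regular. Define
$$S_h=\{\,i\text{ inner}:\ g_{i^+}\ge A_h\ \text{ and }\ A_h\le g_i\le2A_h\,g_{i^-}\}.$$

We apply Theorem 5 to the links of the more frequent type in $S_h$, with $A=A_h$, $\sigma=1/(8A)$, $\xi=0$ and $k(i)=i^+$. Conditions (ii) and (iii) are immediate. If $j$ is a proper descendant of $i$, then $\varphi_i-\varphi_j\ge\sigma g_i\ge1/8$. If also $j\ne i^-$, then $e=\psi_{i^-}-\psi_j$ is at least $g_{i^-}$, and
$$\varphi_i-\varphi_j=\sigma(g_i+e)\le\sigma(2A+1)e\le e/2 .$$
So (i) holds, and one of the two functions belonging to $h$ serves $\Omega(|S_h|)$ links.

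Let $X$ consist of $S_0$ and all links of $S$ that are not inner. A chain contains at most two links that are not inner, so $|X|\le6|I|+|S_0|$. Together with Proposition 4, this yields
$$\mathbf E[\mathrm{OPT}_f]=\Omega\Big(|X|+\frac1t\sum_{h<t}|S_h|\Big).\tag{5}$$

The set $S\setminus X$ decomposes into maximal downward paths, which we call *runs*. The child of the lowest link of a run lies in $X$, so there are at most $|X|$ runs.

A link $i$ of a run is inner but not in $S_0$. Hence $g_i>2g_{i^-}$, that is, $u_i-u_{i^-}>1$. In particular, $g$ decreases down a run. If $i$ is not the top link of its run, it follows that
$$u_i-u_{i^-}\le\rho^h\le u_i\quad\Longrightarrow\quad i\in S_h.\tag{6}$$

Consider the links of level $h$ in one run. They are consecutive. Disregard the lowest of them and the top link of the run. At each remaining link outside $S_h$, the value $u$ drops by more than $\rho^h$ while staying in $[\rho^h,\rho^{h+1})$. This happens fewer than $\rho-1$ times.

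So a run has at most $1+t\rho$ links outside $\bigcup_hS_h$, and
$$|S|\le(2+t\rho)|X|+\sum_{h<t}|S_h| .$$
The theorem now follows from (5) and $|S|=\Omega(\mathrm{OPT})$. ∎

**Corollary 7.** *The following hold in every metric space.*

- *(a) For each $t\ge1$, there is a distribution on $2t+1$ power laws $l^{\tau\alpha}$ with $0<\tau<1$, depending only on $t$ and $\Delta$, whose loss is $O(t\,(\log\log\Delta)^{1/t})$. For suitable $t$, this is $O(\log\log\log\Delta)$.*
- *(b) There is a distribution on $O(\log\log n)$ monotone functions, depending only on the list of lengths, whose loss is $O(\log\log n)$.*

*Proof.* Use the logarithmic scale for (a) and the truncated scale for (b). Take $\rho=(\log4Q)^{1/t}$, which is at most 2 for $t=\lceil\log\log4Q\rceil$. ∎

Trying all functions in the support and keeping the best one gives the same bounds deterministically.

## 5 Non-Monotone Functions

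So far we have not used the term $\xi$. If its values are drawn independently, a long chain contains many links along which they happen to increase. This saves a further factor.

**Theorem 8.** *Let $\psi$ be a scale of range at most $Q$, and let $t=\lceil\log\log4Q\rceil\ge2$. There is a random function, depending only on $\psi$ and $Q$, whose loss in every metric space is $O(t/\log t)$.*

*Proof.* By Theorem 6, we may assume that $t$ is large. We keep the notation of its proof, with $\rho=2$. Put $\theta=t^{0.1}$ and $M=\lfloor t^{0.4}/2\rfloor$.

With probability $1/2$, we draw $f$ as before. Otherwise, we draw $h$ uniformly from $\{0,\dots,t-1\}$ and set $A=A_h$ and $\sigma=2M/A$. For each length, we draw $\xi(l)$ independently and uniformly from $\{1,\dots,M\}$. We then use $f^{\mathrm s}_\varphi$ or $f^{\mathrm r}_\varphi$ with equal probability, where $\varphi=\sigma\psi+\xi$.

Call a link of a run *flat* if it is not the top link and $u_i-u_{i^-}\le u_i/\theta$. In this case $u_i/\theta>1$, so by (6) the link lies in at least $\lfloor\log\theta\rfloor$ of the sets $S_h$. Apart from its top link, a run has at most $\theta+1$ non-flat links per level.

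Call a run *long* if it meets at least $t^{0.8}$ levels. With $n_{\rm flat}$ flat links and $n_{\rm long}$ long runs, we obtain
$$|S|=O\big(t^{0.9}|X|+n_{\rm flat}+t^{1.1}n_{\rm long}\big).$$
By (5), the first option serves $\Omega(|X|+n_{\rm flat}\log t/t)$ links in expectation. It therefore suffices to show that the second option serves $\Omega(t^{0.2}n_{\rm long})$.

Say that a run is *hit* if it has a link $k$ of level $h$ and at least $M^2+M$ links of level at most $h-2$. A run is hit for all but at most $M^2+M+1$ of the levels it meets. So a long run is hit with probability at least $t^{-0.2}/2$. If any run is hit, then $h>M^2$, and hence $A\ge16M^2$.

In each hit run, skip the lowest $M$ links and cut the next $M^2$ links into blocks of $M$. Number the blocks $1,\dots,M$ from below. From block $v$, pick one link of the matching type with $\xi=v$, if there is one. The lengths in a block are distinct, so this succeeds with probability at least $(1-\exp(-1/2))/2$. The set $F$ of picked links thus has expected size $\Omega(Mt^{-0.2}n_{\rm long})=\Omega(t^{0.2}n_{\rm long})$.

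It remains to check the hypotheses of Theorem 5. We have $1/(8A)\le\sigma\le1/4$ and $\xi\le A/4$. Condition (ii) holds with $k(i)$ equal to the link $k$ of the run of $i$.

For (i), let $i\in F$ be a proper ancestor of $j\in F$. If both lie in the same run, then $\varphi_i-\varphi_j\ge1$ by the choice of the values $\xi$. Otherwise $i$ lies above $k(j)$, so $\varphi_i-\varphi_j\ge\sigma A-M\ge1$.

Finally, suppose $j\ne i^-$. Since $g$ more than doubles with each step up a run, $e=\psi_{i^-}-\psi_j\ge g_{i^-}\ge2^{M-1}$. Also $g_i<A_{h-1}\le\sqrt A$, so $\sigma g_i\le1$. Hence $\varphi_i-\varphi_j\le1+e/4+M\le e/2$. ∎

The same idea beats the linear lower bound of [2] without any information about the other lengths.

**Theorem 9.** *There is a random function, depending only on $n$, whose loss in every metric space is $O(\sqrt n)$.*

*Proof.* Let $M=\lceil\sqrt n\rceil$. Independently for each length $l$, draw $\xi(l)$ uniformly from $\{1,\dots,M\}$. Let $f(l)$ be one of $l^{\alpha/2}$, $f^{\mathrm s}_\xi(l)$ and $f^{\mathrm r}_\xi(l)$, again chosen uniformly and independently. Proposition 4 gives $\mathbf E[\mathrm{OPT}_f]=\Omega(|I|)$.

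Cut each chain into segments of $3M$ consecutive links, discarding fewer than $3M$ links per chain. If there are $K$ segments, then $K\le M$ and $|S|=O(M(K+|I|))$. Number the segments $1,\dots,K$ by increasing length of their top links.

For one of the two types, at least $K/2$ segments have at least $M/2$ links of this type in their middle third. From the middle third of segment $v$, pick a link of this type that received the matching function and the value $\xi=v$, if there is one. In each of these $K/2$ segments, this succeeds with probability at least $1-\exp(-1/6)$.

Apply Theorem 5 to the picked links, with the logarithmic scale, $\sigma=0$ and $A=4M$. Let $k(i)$ be the top link of the segment of $i$. Each step down from a regular link lowers $\psi$ by more than 5, which gives (ii). If a picked link $j$ lies below a picked link $i$, then $1\le\varphi_i-\varphi_j\le M$ and $\psi_{i^-}-\psi_j\ge5M$, which gives (i). Condition (iii) holds because $K\le A$.

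Hence $\mathbf E[\mathrm{OPT}_f]=\Omega(K+|I|)=\Omega(\mathrm{OPT}/M)$. ∎

This proof uses independence only within a segment. It therefore also works if every sender tosses its own coins.

## 6 Lower Bounds on the Line

Fix an integer $B\ge4$ with $B^{\alpha/2}\ge1+2^{\alpha+3}\beta$ and $B^\alpha\ge1/\beta$. For integers $0\le x_0<x_1<\dots<x_k$, the *ladder* $(x_0,\dots,x_k)$ consists of the links $j=1,\dots,k$ given by
$$s_j=B^{2x_{j-1}+1},\qquad l_j=B^{2x_j},\qquad r_j=s_j+l_j .$$
We call $x_j$ the *position* of link $j$.

Given a function $f$, in this section we write $\varphi(x)=\lfloor\log_Bf(B^{2x})/(2\alpha)\rfloor$. A set of links of a ladder is *ascending* if any two of its links $i<j$ satisfy
$$1\le\varphi(x_j)-\varphi(x_i)\le x_{j-1}-x_i+1.\tag{7}$$

**Proposition 10.** *Any finite collection of ladders, translated sufficiently far apart, forms an admissible set. Furthermore, there is a constant $\kappa$ such that every subset $F$ of a ladder that is feasible under $f$ contains an ascending set of size at least $|F|/\kappa$.*

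*Proof.* For links $i<j$ of a ladder, we have
$$l_j\le d(s_i,r_j)\le2l_j,\qquad s_j/2\le d(s_j,r_i)\le s_j,\qquad s_j/l_i=B^{2(x_{j-1}-x_i)+1}\ge B^{j-i}.$$
Under the powers $p_j=B^{\alpha j/2}$, both affectances between $i$ and $j$ are at most $2^\alpha B^{-\alpha(j-i)/2}$. So the total affectance on a link is at most $2^{\alpha+1}/(B^{\alpha/2}-1)\le1/(4\beta)$. Sufficiently distant ladders add at most another $1/(4\beta)$.

Now let $F$ be feasible under $p_j=f(l_j)$. For $i<j$ in $F$, the constraint at $r_i$ gives $p_j/p_i\le B^\alpha(s_j/l_i)^\alpha$. This implies the upper bound in (7), since rounding down preserves integer bounds on differences.

The constraint at $r_j$ gives $p_j\ge\gamma\sum_{i\in F,\,i<j}p_i$, where $\gamma=\beta2^{-\alpha}$. So the partial sums of the powers in $F$ grow by a factor of at least $1+\gamma$ per link. Choose $\kappa$ with $\gamma(1+\gamma)^{\kappa-1}\ge B^{2\alpha}$. Taking every $\kappa$-th link of $F$, starting with the first, then gives an ascending set. ∎

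### 6.1 Monotone Functions

A non-decreasing function cannot rise in many short windows and still be almost constant on a long window containing them. We exploit this by including all shifts of one ladder.

**Theorem 11.** *For every $k\ge3$, there is an admissible set of $n$ links on the line with $\log\log n=O(k)$ and $\log\log\log\Delta=O(k)$, such that $\mathrm{OPT}_f=O(n/k)$ for every non-decreasing $f$.*

*Proof.* Let $b_0=0$ and $b_j=(2k)^{4^j}$ for $j\ge1$. Take the ladders $(z+b_0,\dots,z+b_k)$ for $z=0,\dots,b_k-1$. Then $n=kb_k$ and $\Delta\le B^{4b_k}$.

Fix $j\ge3$ and write $b=b_{j-1}$, so that $b_j=b^4$. Call $z$ *$j$-good* if its ladder has an ascending triple whose longest link is $j$. Since $\varphi$ is non-decreasing, (7) then implies
$$\varphi(z+b)-\varphi(z)\ge1\qquad\text{and}\qquad\varphi(z+b_j)-\varphi(z+b)\le b .$$

Cut the range of $z$ into blocks of length $b_j/2$, and let $z_0$ be the first $j$-good value in a block. The integer-valued function $\varphi$ has at most $b$ jumps in $[z_0+b,z_0+b_j]$. For each $j$-good $z\ge z_0+b$ in the block, the window $[z,z+b]$ lies in this interval and contains a jump. Each jump lies in at most $b$ windows.

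So the block has at most $b+b^2$ values that are $j$-good. This is a fraction of at most $4/b^2\le1/k^2$. Summing over $j$, at most a $1/k$ fraction of the ladders have an ascending triple.

The largest ascending set of a ladder therefore has average size at most 3. Proposition 10 gives $\mathrm{OPT}_f\le3\kappa n/k$. ∎

### 6.2 Arbitrary Functions

To defeat all functions, we use $k$ families of long periodic ladders. An ascending set uses each value of $\varphi$ at most once. As a consequence, the lengths that serve one family are almost useless to all later families.

**Theorem 12.** *For every $k\ge2$, there is an admissible set of $n$ links on the line with $\log\log n=O(k\log k)$ and $\log\log\log\Delta=O(k\log k)$, such that $\mathrm{OPT}_f=O(n/k)$ for every function $f$.*

*Proof.* For $q=1,\dots,k$, let
$$R_q=2^{(4k^2)^{q-1}},\qquad P_q=2R_q^k,\qquad E_q=R_q^{k(k+1)/2},$$
and put $D=P_k$.

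Family $q$ has one ladder for each choice of integers $z\in[0,P_q)$ and $b_h\in[R_q^h,2R_q^h)$, where $h=1,\dots,k$. This ladder has $x_0=0$ and the positions
$$z+mP_q+b_h\qquad(0\le m<D/P_q,\ \ 1\le h\le k).$$
The $k$ links with the same $m$ form a *period*.

Family $q$ has $C_q=P_qE_q\le R_q^{2k^2}$ different ladders, and we include $E_k/E_q$ copies of each. Every family then has $kDE_k$ links. So $n=k^2DE_k$ and $\Delta\le B^{4D}$, which gives the claimed sizes. We also have
$$R_q\ge2k^2(C_1+\dots+C_{q-1}).\tag{8}$$

Fix $f$. In each ladder, *mark* a largest ascending set, using the same set in all copies. Let $Y_q\subseteq[1,2D]$ be the set of positions marked in the families $1,\dots,q$, and let $Y_0=\emptyset$. By (7), $\varphi$ takes each value at most $C_1+\dots+C_q$ times on $Y_q$.

Draw a uniformly random link of family $q$, and let $x$ be its position. Then $z,m,h,b_1,\dots,b_k$ are independent and uniform. If the link is marked, one of the following three events occurs.

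1. *The position $x$ lies in $Y_q\setminus Y_{q-1}$.* Since $z+mP_q$ is uniform on $D$ values, this has probability at most $|Y_q\setminus Y_{q-1}|/D$.

2. *The link is the shortest marked link of its period.* This has probability at most $1/k$.

3. *The position $x$ lies in $Y_{q-1}$, and $1\le\varphi(x)-\varphi(z+mP_q+b_{h'})\le2R_q^{h-1}$ for some $h'<h$.* Condition on $z,m,h,b_1,\dots,b_{h-1}$. This leaves at most $2kR_q^{h-1}$ possible values of $\varphi(x)$, while $x$ is uniform on $R_q^h$ positions. By (8), the probability is at most $2k(C_1+\dots+C_{q-1})/R_q\le1/k$.

Summed over all $q$, these probabilities are at most $2+1+1=4$. Each family has $n/k$ links, so at most $4n/k$ links are marked. Proposition 10 gives $\mathrm{OPT}_f\le4\kappa n/k$. ∎

Theorems 11 and 12 hold for each allowed function separately, and hence also for random ones. Solving for $k$ gives the lower bounds in the last four rows of the table.

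### 6.3 Rules That Know Only the Number of Links

The last bound uses the fact that, along a sufficiently sparse sequence of lengths, the values of $\varphi$ either escape to infinity or look exchangeable. This is the idea behind the subsequence principle [1]. We prove the special case we need.

**Theorem 13.** *For every $n$ and every random function $f$, there is a ladder with $n$ links on which $\mathbf E[\mathrm{OPT}_f]=O(\sqrt n)$.*

*Proof.* Bounded sequences in $L^2$ have weakly convergent subsequences. By diagonalization, there is an infinite set $U$ of positive integers along which $\mathbf 1[\varphi(x)=v]$ converges weakly to a random variable $\mu_v\ge0$ for every $v\in\mathbb Z$. Almost surely, $\sum_v\mu_v\le1$.

Fix a finite set $V\subseteq\mathbb Z$ with $\sum_{v\notin V}\mathbf E[\mu_v]\le1/n$. Let $\bar\varphi(x)=\varphi(x)$ if this value lies in $V$, and $\bar\varphi(x)=*$ otherwise. Put $\mu_*=1-\sum_{v\in V}\mu_v$.

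Let first $x_n$, then $x_{n-1}$, and so on tend to infinity in $U$. For all $v_1,\dots,v_n\in V\cup\{*\}$, weak convergence gives
$$\Pr[\bar\varphi(x_1)=v_1,\dots,\bar\varphi(x_n)=v_n]\longrightarrow\mathbf E[\mu_{v_1}\cdots\mu_{v_n}].$$
The limit is an exchangeable law. Set $x_0=0$ and choose $x_1<\dots<x_n$ in $U$ one after the other, each sufficiently large. Then the law of $(\bar\varphi(x_1),\dots,\bar\varphi(x_n))$ is within total variation distance $1/n$ of this limit.

We impose one more requirement when choosing $x_j$ for $j\ge2$. There is a finite set $V_j$ that, with probability at least $1-1/n$, contains all integers within $x_{j-1}$ of one of $\varphi(x_1),\dots,\varphi(x_{j-1})$. We take $x_j$ so large that $\Pr[\varphi(x_j)\in V_j\setminus V]\le2/n$.

By (7), the probability that $\varphi(x_j)\notin V$ and link $j$ can follow a shorter link in an ascending set is then at most $3/n$. The expected number of such links is at most 3. Apart from these and its first link, an ascending set gives a strictly increasing subsequence of values in $V$.

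Under an exchangeable law, such a subsequence of length $k$ exists with probability at most $\binom nk/k!\le(8n/k^2)^k$, by the usual first-moment bound [8]. The expected maximum length is therefore $O(\sqrt n)$, and the total variation error adds at most 1. Proposition 10 completes the proof. ∎

## 7 Conclusions and Open Problems

For unweighted capacity, most of the known gap between distance-based powers and full power control comes from fixing one function in advance. A small unbounded gap remains for every choice of function. So a constant factor, as achieved by the recursion of [10], requires that links of equal length can receive different powers.

Our counting argument discards the links with several children and charges them to the leaves. It therefore does not cover weighted capacity or scheduling, and we leave the exact loss for these problems open.

The rule of Theorem 9 works with private coins, whereas Corollary 7 needs all senders to agree on one random choice. It would be interesting to know the optimal loss in terms of $\Delta$ without such an agreement. The effect of a limit on the transmission powers also remains to be determined.

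## References

[1] D. J. Aldous. Limit theorems for subsequences of arbitrarily-dependent sequences of random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 40, 1977.

[2] A. Fanghänel, T. Kesselheim, H. Räcke, and B. Vöcking. Oblivious interference scheduling. *PODC*, 2009.

[3] M. M. Halldórsson. Wireless scheduling with power control. *ESA*, 2009. arXiv:1010.3427.

[4] M. M. Halldórsson, S. Holzer, P. Mitra, and R. Wattenhofer. The power of non-uniform wireless power. *SODA*, 2013. arXiv:1210.3371.

[5] M. M. Halldórsson and P. Mitra. Wireless capacity with oblivious power in general metrics. *SODA*, 2011. arXiv:1010.4249.

[6] M. M. Halldórsson and T. Tonoyan. The price of local power control in wireless scheduling. *FSTTCS*, 2015. arXiv:1502.05279.

[7] M. M. Halldórsson and R. Wattenhofer. Wireless communication is in APX. *ICALP*, 2009.

[8] J. M. Hammersley. A few seedlings of research. *Proc. Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 1972.

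[9] N. Jindal, S. Weber, and J. G. Andrews. Fractional power control for decentralized wireless networks. arXiv:0707.0476.

[10] T. Kesselheim. A constant-factor approximation for wireless capacity maximization with power control in the SINR model. *SODA*, 2011. arXiv:1007.1611.

[11] T. Kesselheim. Approximation algorithms for wireless link scheduling with flexible data rates. *ESA*, 2012. arXiv:1205.1331.

[12] T. Moscibroda and R. Wattenhofer. The complexity of connectivity in wireless networks. *INFOCOM*, 2006.

[13] X. Zhang and M. Haenggi. Random power control in Poisson networks. *IEEE Transactions on Communications* 60, 2012.
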